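# Dynamic Barrier Descent without Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic barrier gradient descent (Gong, Liu & Liu, 2021) solves constrained and lexicographic problems with one update rule. Its convergence theory rests on a theorem bounding the time derivative of the $L_1$ penalty function by a KKT score. The original proof treats infeasible, interior and boundary points separately. In this work, we prove the theorem with one identity and one inequality, without using the location of the point. The key is that every dynamic barrier is, at each point, a non-negative multiple of the constraint function, so the contraction estimate of sequential quadratic programming applies to it. The proof holds at every time and needs a weaker hypothesis than the original. It also removes an incorrect step at the boundary, where we show that the derivative must in general be read one-sidedly.

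## 1 Introduction

A trade-off between two possibly non-convex losses $f,g\colon\mathbb R^d\to\mathbb R$ can be posed as

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad s.t.\quad g(\theta)\le c. \tag{1}$$

The extreme choice $c=g^*:=\inf g$ gives *lexicographic (lexico) optimization*. Gong et al. (2021) handle both settings by steering gradient descent with a *dynamic barrier* $\phi$, which may be any function with

$$\operatorname{sign}\phi(\theta)=\operatorname{sign}(g(\theta)-c). \tag{2}$$

Their convergence guarantees all come from one descent inequality, their Theorem 3.2. Its proof follows the three possible signs in (2) and then merges the results:

- *Infeasible points.* The penalty function is locally $f+\mu(g-c)$, and a first computation bounds its derivative.
- *Interior points.* The penalty function is locally $f$, which calls for a second computation.
- *Boundary points.* The penalty function has a kink. The proof asserts that the motion is orthogonal to $\nabla g$ here, which can fail (Example 3.5).

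**Our Contributions** We replace the three cases by one calculation. Condition (2) says that $\phi$ is pointwise a multiple $a(g-c)$ with $a>0$. A short step of length $h$ therefore shrinks the linearized constraint violation by at least the factor $1-ah$, wherever the step starts. This factor is classical for sequential quadratic programming (SQP), where $a$ is a constant. Our observation is that it covers *every* dynamic barrier, because a derivative at time $t$ involves only the value of $a$ at $\theta_t$.

Section 2 sets up the substitution, and Section 3 states the theorem and its consequences. The complete proof of the theorem is in Section 5.1. It uses no lemma and no non-smooth calculus.

## 2 Main Method

We study the continuous-time algorithm $d\theta_t/dt=-v_t$, where

$$v_t=\arg\min_{v\in\mathbb R^d}\left\{\tfrac12\|\nabla f(\theta_t)-v\|^2\quad s.t.\quad \nabla g(\theta_t)^\top v\ge\phi(\theta_t)\right\}. \tag{3}$$

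Let $\lambda_t\ge0$ be the Lagrange multiplier of (3), and write $[x]_+=\max(x,0)$. When $t$ is fixed, we omit it and evaluate all functions at $\theta_t$. The optimality conditions of (3) are

$$v=\nabla f+\lambda\nabla g,\qquad \nabla g^\top v\ge\phi,\qquad \lambda\nabla g^\top v=\lambda\phi. \tag{4}$$

For $\nabla g\ne0$, they give the formula $\lambda=[\phi-\nabla f^\top\nabla g]_+/\|\nabla g\|^2$ of Gong et al. (2021).

**Barriers as Gains** In place of (2), we only ask that

$$\phi(\theta)=a(\theta)\,(g(\theta)-c)\qquad\text{for some } a(\theta)\in[0,\infty). \tag{5}$$

Condition (2) implies (5), since two numbers of equal sign are positive multiples of each other. The *gain* $a$ need not be continuous or bounded.

**Practical Choice of $\phi$** Allowing $a=0$ is useful. The barrier recommended by Gong et al. (2021) is

$$\phi=\min\left(\alpha(g-\hat g),\ \beta\|\nabla g\|^2\right),\qquad \alpha,\beta>0, \tag{6}$$

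with $\hat g=c$ in the constrained case and $\hat g\le c=g^*$ in the lexico case. It violates (2) at any critical point of $g$ with $g>c$. However, it always satisfies (5), because it is non-negative where $g>c$, zero where $g=c$, and negative where $g<c$.

## 3 Theoretical Analysis

We state the theorem in Section 3.1 and recover the known rates from it in Sections 3.2 and 3.3. Section 3.4 explains why one-sided derivatives are needed.

### 3.1 Basic Characterization: One Inequality at Every Point

The $L_1$ penalty function and the KKT score of Gong et al. (2021) are

$$
\begin{aligned}
P_\mu(\theta)&=f(\theta)+\mu[g(\theta)-c]_+,\\
K_\nu(\theta,\lambda)&=\|\nabla f(\theta)+\lambda\nabla g(\theta)\|^2+\nu[\phi(\theta)]_++\lambda[-\phi(\theta)]_+ .
\end{aligned}
$$

We use the second formula for every real $\nu$.

**Assumption 3.1.** *The functions $f,g$ are differentiable, and $\phi$ satisfies (2) or, more generally, (5). For all $t\ge0$, we have $d\theta_t/dt=-v_t$, where $v_t$ solves (3) with a finite multiplier $\lambda_t$.*

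**Theorem 3.2.** *Under Assumption 3.1, for every $\mu\ge0$, the one-sided derivatives of $t\mapsto P_\mu(\theta_t)$ exist and satisfy*

$$\frac{d^\pm}{dt}P_\mu(\theta_t)\le-K_{\mu-\lambda_t}(\theta_t,\lambda_t),\qquad\forall t\in[0,\infty), \tag{7}$$

*where only the right derivative is meant at $t=0$. In particular, the ordinary derivative obeys this bound whenever it exists.*

This contains Theorem 3.2 of Gong et al. (2021). No time is excluded, and no relation between $\mu$ and $\lambda_t$ is required.

### 3.2 The Constrained Rate with Bounded $\lambda_t$

The next two bounds are due to Gong et al. (2021, Corollary 3.5 and Proposition 3.7). We rederive them with the same constants to confirm that (7) supports the convergence theory. In both, $T>0$ and $f^*:=\inf f>-\infty$.

**Corollary 3.3.** *Let Assumption 3.1 hold with $\phi$ Borel measurable. Suppose there is $\lambda_{\max}\in[0,\infty)$ such that $\lambda_t\le\lambda_{\max}$ whenever $g(\theta_t)>c$. Then for every $\nu\ge0$,*

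$$\int_0^T K_\nu(\theta_t,\lambda_t)\,dt\le P_{\nu+\lambda_{\max}}(\theta_0)-f^*,$$

*and hence $\inf_{t\le T}K_\nu(\theta_t,\lambda_t)=O(1/T)$.*

### 3.3 The Lexico Rate with Unbounded $\lambda_t$

**Corollary 3.4.** *Let Assumption 3.1 hold with $c=g^*>-\infty$. Suppose $0\le\phi(\theta_t)\le\beta\|\nabla g(\theta_t)\|^\tau$ for all $t$, where $\beta>0$ and $\tau\ge1$, and suppose*

$$C_0:=\beta^{1/\tau}\sup_\theta\left(\beta\|\nabla g(\theta)\|^{\tau-1}+\|\nabla f(\theta)\|\right)<\infty .$$

*With $\Delta_f=f(\theta_0)-f^*$, $\Delta_g=g(\theta_0)-g^*$ and the convention $0^0=1$, we have*

$$\inf_{t\le T}\phi(\theta_t)\le\frac{\Delta_g}{T},\qquad \inf_{t\le T}\|v_t\|^2\le C_0\left(\frac{\Delta_g}{T}\right)^{1-1/\tau}+\frac{\Delta_f}{T}.$$

### 3.4 Boundary Crossings and One-Sided vs. Two-Sided Derivatives

On the boundary, (3) guarantees only $\nabla g^\top v\ge0$. A trajectory may therefore enter the feasible set at positive speed.

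**Example 3.5.** *Let $d=1$, $f(\theta)=g(\theta)=\theta$ and $c=0$. Take $\phi(\theta)=\min(\theta,1)$, which is (6) with $\alpha=\beta=1$ and satisfies (2). Then $\lambda_t=0$ and $v_t=1$, so $\theta_t=1-t$ is a trajectory, and*

$$P_\mu(\theta_t)=1-t+\mu[1-t]_+ .$$

*At $t=1$, the trajectory is on the boundary with $\nabla g^\top v=1\neq0$. The left derivative is $-1-\mu$, the right derivative is $-1$, and the KKT score is $1$. Both inequalities in (7) hold, but for $\mu>0$ there is no two-sided derivative.*

Thus a bound at all times must be read one-sidedly, even under the original hypotheses.

### 3.5 Related Works

**Constrained Optimization** Descent of exact penalty functions along SQP directions goes back to Pshenichny (1970) and Han (1977). The step in which a Taylor expansion contracts the constraint violation belongs to this literature. Nocedal & Wright (2006, Theorem 18.2) give it for equality constraints, and we borrow it. In continuous time, Allibhoy & Cortés (2024, Lemmas 5.8 and 5.9) study an exact penalty through its Dini derivative, and Zhang et al. (2025, Theorem 4) derive KKT rates from such a penalty. Both use barriers with constant gains. Gains that vary with the state appear as a design tool for control barrier functions (e.g., Zeng et al., 2021).

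**Dynamic Barriers and Lexicographic Optimization** The theorem is due to Gong et al. (2021), whose proof also uses the identity $\nabla f^\top v=\|v\|^2-\lambda\phi$. They note that the particular barrier $\alpha(g-c)$ gives an SQP method. We use the pointwise converse: every admissible barrier has this form. Cao et al. (2025) prove discrete-time rates for the lexico problem, and Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic gradients. The kink of $P_\mu$ does not arise in that setting. We know of no earlier proof of the theorem for general barriers that avoids the case analysis.

## 4 Conclusion, Limits, Future Directions

Writing the barrier as a gain times the constraint function reduces the main theorem of dynamic barrier descent to one use of the monotonicity of $[\cdot]_+$. The original proof is also elementary. What we save is its division into cases, its repeated computation, and its boundary argument, which would otherwise need a repair. Like the original theorem, ours assumes that the trajectory exists and that gradients are exact. It would be useful to know which conditions on the gain guarantee existence near critical points of $g$.

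## 5 Proofs

### 5.1 Proof of Theorem 3.2

*Proof.* Fix $t$ and put $u=g(\theta_t)-c$, so that $\phi=au$ for a number $a\ge0$. By $[\phi]_+-[-\phi]_+=\phi$ and (4),

$$K_{\mu-\lambda}=\|v\|^2-\lambda\phi+\mu[\phi]_+=\nabla f^\top v+\mu a[u]_+ . \tag{8}$$

Expand $f(\theta_{t+h})$ and $g(\theta_{t+h})$ to first order. For small $h>0$,

$$
\begin{aligned}
P_\mu(\theta_{t+h})
&=f-h\nabla f^\top v+\mu\,[u-h\nabla g^\top v]_++o(h) &&\text{//}\,[\cdot]_+\text{ is 1-Lipschitz}\\
&\le f-h\nabla f^\top v+\mu(1-ah)[u]_++o(h) &&\text{//}\,\nabla g^\top v\ge au\text{ and }1-ah\ge0\\
&=P_\mu(\theta_t)-hK_{\mu-\lambda}+o(h). &&\text{//by (8)}
\end{aligned}
$$

For $h<0$, the same lines hold with the inequality reversed. Dividing by $h$ and letting $h\to0^\pm$ gives (7). Both limits exist because the first line is piecewise affine in $h$ up to $o(h)$. $\square$

### 5.2 Proof of Corollary 3.3

Both corollaries use a standard fact. Let $p$ be continuous on $[0,T]$ with right derivative at most $-k(t)$ at each $t\in[0,T)$, where $k$ is measurable and bounded below. Then

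$$\int_0^T k(t)\,dt\le p(0)-p(T). \tag{9}$$

Indeed, after adding a linear function to $p$, we may assume $k\ge0$. Then $p$ is non-increasing by the mean value inequality for right derivatives. Lebesgue's theorem on monotone functions gives $\int_0^T(-p')\le p(0)-p(T)$, and (9) follows.

*Proof of Corollary 3.3.* Put $\mu=\nu+\lambda_{\max}$ and $k(t)=K_\nu(\theta_t,\lambda_t)\ge0$. This function is measurable, since $v_t$ is a derivative and $\lambda[-\phi]_+=[\nabla f^\top v-\|v\|^2]_+$ by (4). Because $[\phi]_+=0$ wherever $g\le c$, we have $K_{\mu-\lambda_t}(\theta_t,\lambda_t)\ge k(t)$. Now apply (7) and (9) to $p(t)=P_\mu(\theta_t)\ge f^*$. $\square$

### 5.3 Proof of Corollary 3.4

*Proof.* By (4), $\frac{d}{dt}g(\theta_t)\le-\phi(\theta_t)$. So (9), with the constant $k=\inf_{t\le T}\phi(\theta_t)$, gives the first bound.

Put $q=1-1/\tau\in[0,1)$. If $\phi>0$, then $\nabla g\ne0$, and the formula for $\lambda$ gives

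$$\lambda\phi\le\left(\frac{\phi}{\|\nabla g\|}+\|\nabla f\|\right)\frac{\phi}{\|\nabla g\|}\le\left(\beta\|\nabla g\|^{\tau-1}+\|\nabla f\|\right)\beta^{1/\tau}\phi^{q}\le C_0\phi^q .$$

This is the computation of Gong et al. (2021, Lemma 6.1). Its conclusion is trivial if $\phi=0$.

Fix $\delta>\Delta_g/T$ and take $\mu=C_0q\delta^{q-1}\ge0$. By concavity, $C_0\phi^q\le C_0\delta^q+\mu(\phi-\delta)$. With $m=\inf_{t\le T}\|v_t\|^2$, identity (8) therefore gives $K_{\mu-\lambda}\ge m-C_0\delta^q+\mu\delta$ on $[0,T]$. By (7) and (9),

$$T\,(m-C_0\delta^q+\mu\delta)\le P_\mu(\theta_0)-P_\mu(\theta_T)\le\Delta_f+\mu\Delta_g\le\Delta_f+\mu\delta T .$$

Hence $m\le C_0\delta^q+\Delta_f/T$. Letting $\delta\downarrow\Delta_g/T$ gives the second bound. $\square$
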